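# Counterfactual inference in sequential experiments without an outcome model or the policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study after-study inference for experiments in which $N$ units are treated at $T$ time points by an adaptive policy that may pool data across units. Existing guarantees need either the assignment probabilities or a smooth or low-rank factor model for the outcomes. We show that a long experiment needs neither. Suppose only that outcomes are bounded, the latent time factors are i.i.d., and a minimum exploration probability is known. From the assignments alone, we construct weights that estimate average treatment effects as accurately, to first order, as the true inverse propensity weights. A variant is asymptotically normal at rate $\sqrt{NT}$ under every policy, with the limit law of a non-adaptive trial. For a fixed exploration probability, the minimax squared error is of order $1/(NT)+1/T^2$, and this limit law is attainable if and only if $N=o(T)$. The same weights give an oracle inequality for the counterfactual mean of a single unit at a single time, which also allows serially dependent time factors.

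## 1 Introduction

Mobile health trials, online courses and recommendation platforms treat the same units many times, using an algorithm that learns during the study. Afterwards, the analyst wants to know what other treatments would have achieved.

Let $A_{i,t}$ be the treatment that unit $i\in[N]$ receives at time $t\in[T]$, from a finite set $\mathcal A$. Following Dwivedi, Tian, Tomkins, Klasnja, Murphy and Shah [11], write the potential and observed outcomes as

$$Y^{(a)}_{i,t}=\theta^{(a)}_{i,t}+\varepsilon^{(a)}_{i,t},\qquad \theta^{(a)}_{i,t}=f^{(a)}(u_i,v_t),\qquad Y_{i,t}=Y^{(A_{i,t})}_{i,t}.\tag{1}$$

Here $u_i$ and $v_t$ are latent unit and time factors. The policy may depend arbitrarily on the past data of all units.

One approach to inference uses the assignment probabilities. Inverse propensity weighting then estimates average effects over the experiment at rate $\sqrt{NT}$ with no outcome model [8]. Normal limits require further care, such as variance stabilization [13] or, for pooled policies, smoothness and convergence of the policy [22].

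A second approach ignores the policy and restricts $f^{(a)}$. For bilinear or Lipschitz models, [11] proves guarantees for nearest neighbors under any pooled policy with enough exploration. Its intervals, even for averages in the bilinear model, have width about $T^{-1/4}$ for discrete unit factors and $T^{-1/6}$ for continuous ones. Its authors point out that their analysis does not reach the $\sqrt{NT}$ rate. Sharper nearest neighbor bounds are known for non-adaptive sampling [12, 17].

Work on observational panels also restricts the outcomes. It obtains consistency for smooth $f^{(a)}$ [7], and normal inference under low rank [1], under smoothness in a low-dimensional unit factor [10], or when past outcomes recover the latent heterogeneity [5]. These papers allow forms of confounding or non-stationarity that the setting of [11] excludes.

With observed covariates, some such knowledge is indispensable: if neither the propensity score nor the regression function is restricted, no estimate is uniformly consistent [16]. We show that sequential experiments escape this obstruction.

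**Our contributions.** We keep the sampling assumptions of [11] and allow every bounded measurable $f^{(a)}$, on arbitrary latent spaces. Let $p$ be the minimum exploration probability.

1. If $N\log N$ is small compared with $Tp$, a polynomial-time estimate that never sees the policy has, to first order, no larger squared error than an oracle that does (Thm. 3.1).
2. In the same regime, a variant gives Wald intervals of width $(NTp)^{-1/2}$, with no stability condition on the policy (Thm. 3.2).
3. For fixed $p$, the minimax price of not knowing the policy is of order $1/T^2$, and $N=o(T)$ is the exact threshold for the limit law (Thm. 3.3).
4. At the unit×time level, the weights let us compete with the best linear combination of other units (Thm. 4.1). At late times in the bilinear model with continuous factors, the squared error is $\tilde O(1/N+1/T)$, against at best $\tilde O(T^{-1/3})$ in [11].

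Several ingredients are known. Weights that make an observation pattern spectrally close to a constant matrix appear in [9, 21], and a related spectral criterion appears in [6]. Those papers rely on low rank or a bounded max norm. The link between the spectral norm of a design's covariance and its worst-case variance is central to [15]. Our algorithm combines defensive forecasting [19] with the matrix hyperbolic cosine potential [23]. The new point is that spectral balance, when achieved *sequentially*, makes restrictions on $f^{(a)}$ unnecessary.

**Organization.** Sec. 2 gives the set-up and algorithm, and Sec. 3 the main results. Sec. 4 treats the unit×time level, and Sec. 5 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. Also $\|x\|_K^2=x^\top Kx$. Scalar functions act on symmetric matrices through their eigenvalues. The constant $C$ is universal, and $C_p$ depends only on $p$.

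## 2 Problem set-up and algorithm

We condition on the unit factors unless stated otherwise. Assume $|\mathcal A|\ge2$, and index the $m=N|\mathcal A|$ unit–treatment pairs by $k=(i,a)$. Put

$$X_{k,t}=Y^{(a)}_{i,t},\qquad \chi_{k,t}=\mathbf 1(A_{i,t}=a).$$

Let $\mathcal F_t$ be generated by the time factors, noise and assignments up to time $t$.

### 2.1 Sequential policy and counterfactual model

**Assumption 1 (Sequential policy).** Given $\mathcal F_{t-1}$, the variables $A_{1,t},\dots,A_{N,t}$ and $(v_t,\varepsilon_t)$ are mutually independent. Moreover, $\pi_{k,t}=\mathbb E[\chi_{k,t}\mid\mathcal F_{t-1}]\ge p$ for a known $p>0$.

Necessarily $p\le1/|\mathcal A|\le1/2$. The probabilities $\pi_{k,t}$ are unknown to the analyst.

**Assumption 2 (Bounded outcomes).** All potential outcomes lie in $[-1,1]$. Given $\mathcal F_{t-1}$ and $v_t$, the noise at time $t$ has mean zero and is independent across units.

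**Assumption 3 (I.i.d. time factors).** The pair $(v_t,\varepsilon_t)$ is independent of $\mathcal F_{t-1}$, and its law does not depend on $t$.

Taking $u_i=i$, $v_t=X_t$ and zero noise shows that $X_t$ may have *any* law on $[-1,1]^m$. Dependence across units is therefore unrestricted.

### 2.2 Estimands

Fix $c\in\mathbb R^m$ with $\sum_a|c_{(i,a)}|\le2$ for each $i$. Our targets are

$$\tau=\frac1{NT}\sum_{i,t,a}c_{(i,a)}Y^{(a)}_{i,t}\qquad\text{and}\qquad\bar\theta=\frac1{NT}\sum_{i,t,a}c_{(i,a)}\theta^{(a)}_{i,t}.$$

They include treatment means, average treatment effects and values of fixed personalized policies. With $\mu=\mathbb EX_t$, our benchmark is the oracle estimate

$$\hat\tau^{\rm or}=\frac1{NT}\sum_{k,t}c_k\Big[\mu_k+\frac{\chi_{k,t}}{\pi_{k,t}}(X_{k,t}-\mu_k)\Big].$$

Averaging each unit's observed outcomes does not match this benchmark. For example, let two halves of the units alternate between treatment probabilities $0.9$ and $0.1$, in opposite phase. Let $Y^{(1)}_{i,t}$ be $v_t$ on one half and $-v_t$ on the other, with $v_t$ a fair sign. The average of the unit-wise means then has error of order $T^{-1/2}$, however large $N$ is.

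### 2.3 Algorithm

The algorithm replays the assignments in time order and never reads an outcome. It chooses $w_{k,t}\in[0,1/p]$ as a substitute for $1/\pi_{k,t}$. Write

$$\omega_{k,t}=\chi_{k,t}w_{k,t},\qquad \xi_{k,t}=\omega_{k,t}-1.$$

There are two versions, specified by a function $\psi$. The *fractional* weights use $\psi(w)=2w$, and the *thinning* weights use $\psi(w)=1/p$.

Put $d_{k,t}=\omega_{k,t}^2-\psi(w_{k,t})\xi_{k,t}$. Let $D_t$ be block diagonal, with block $\operatorname{diag}(d_{(i,a),t})_{a}-\mathbf 1\mathbf 1^\top$ for unit $i$. The algorithm tracks

$$S_t=\sum_{s\le t}(\xi_s\xi_s^\top-D_s),\qquad r_t=\sum_{s\le t}\xi_s.$$

Set $L=\log(4m)$, $(\nu_1,B_1)=(2/p,\,2N/p^2)$ and $(\nu_2,B_2)=(1,\,1/p)$. For $l=1,2$, define

$$\eta_l=\min\Big\{\frac1{B_l},\sqrt{\frac{L}{\nu_lB_lT}}\Big\},\qquad h_l(x)=\eta_l\sinh(\eta_lx)+\eta_l^2(B_l-\nu_l)\cosh(\eta_lx).$$

**Weights.** For $t=1,\dots,T$, compute $Q=h_1(S_{t-1})$ and visit the units $i=1,\dots,N$ in order. Before reading $A_{i,t}$, form for each $k=(i,a)$ the affine function

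$$g_k(w)=h_2(r_{k,t-1})+2\sum_{j<i}\sum_{b\in\mathcal A}Q_{k,(j,b)}\,\xi_{(j,b),t}-2\sum_{b\in\mathcal A}Q_{k,(i,b)}+Q_{k,k}\,\psi(w),$$

and set

$$w_{k,t}=\begin{cases}0&\text{if }g_k(0)\ge0,\\ 1/p&\text{if }g_k(0)<0\text{ and }g_k(1/p)\le0,\\ \text{the root of }g_k\text{ in }(0,1/p)&\text{otherwise.}\end{cases}\tag{2}$$

The cost is one $m\times m$ eigendecomposition per time point. In the thinning version $g_k$ is constant, so each observation is either discarded or given weight $1/p$. Hence

$$d_{k,t}=2w_{k,t}-\chi_{k,t}w_{k,t}^2\ \ \text{(fractional)},\qquad d_{k,t}=1/p\ \ \text{(thinning)}.\tag{3}$$

**Estimate and interval.** Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the empirical mean and variance of unit $i$'s observed outcomes under $a$, or zero if there are none. Define

$$\hat\tau=\frac1{NT}\sum_{k,t}c_k\big[\hat\mu_k+\omega_{k,t}(X_{k,t}-\hat\mu_k)\big],\qquad\hat\sigma^2=\frac1N\sum_kc_k^2\hat\sigma_k^2.\tag{4}$$

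Our interval is $\hat\tau\pm z_{\alpha/2}\,\hat\sigma/\sqrt{NTp}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

## 3 Main results

The relevant small parameter is $\gamma=\sqrt{NL/(Tp)}$.

### 3.1 Non-asymptotic guarantee

**Theorem 3.1 (Matching the true propensities).** Suppose Assumptions 1–3 hold and $Tp\ge L$. With fractional weights,

$$\mathbb E(\hat\tau-\tau)^2\le\mathbb E(\hat\tau^{\rm or}-\tau)^2+\frac{C(\gamma+\gamma^2)}{NTp},\qquad\text{where}\qquad\mathbb E(\hat\tau^{\rm or}-\tau)^2\le\frac4{NTp}.$$

The comparison is with the oracle for the actual policy and outcome law, and its leading constant is one. A single set of weights serves every outcome variable and every $c$.

### 3.2 Asymptotic guarantees

Let $\sigma^2=N^{-1}\sum_kc_k^2\operatorname{Var}(X_{k,1})$ and

$$s_Y^2=\sigma^2-\frac pN\sum_i\operatorname{Var}\Big(\sum_ac_{(i,a)}Y^{(a)}_{i,1}\Big).$$

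Define $s_\theta^2$ in the same way, with $\theta$ in place of $Y$ in the last variance. Then $s_Y\le s_\theta\le\sigma$. The quantity $s_Y^2/(NTp)$ is the oracle's squared error in a non-adaptive trial that observes each unit under each treatment with probability $p$.

**Theorem 3.2 (Normality under every policy).** Consider any sequence of experiments satisfying Assumptions 1–3, with $\gamma\to0$ and $\liminf s_Y>0$. With thinning weights,

$$\frac{\sqrt{NTp}\,(\hat\tau-\tau)}{s_Y}\Longrightarrow\mathcal N(0,1).\tag{5}$$

The same holds with $(\bar\theta,s_\theta)$ in place of $(\tau,s_Y)$, and $\hat\sigma/\sigma\to1$ in probability. Hence the interval of Sec. 2.3 covers each of $\tau$ and $\bar\theta$ with asymptotic probability at least $1-\alpha$.

The policy, the outcome law and $p$ may all change along the sequence. For the mean of one treatment, $s_Y^2=(1-p)\sigma^2$, so shrinking the interval by $\sqrt{1-p}$ gives exact asymptotic coverage of $\tau$.

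The next corollary treats the population-level parameter of [11, Thm. 3.3]. Its limit law is the one obtained by averaging all potential outcomes.

**Corollary 1.** Under Assumptions 1–3, let the $u_i$ be i.i.d. and independent of the time factors. Fix $p$, the $f^{(a)}$, the factor laws and $c_{(i,a)}=c_a$. Put $G=\sum_ac_af^{(a)}(u_1,v_1)$, and suppose that $s_u^2=\operatorname{Var}\mathbb E[G\mid u_1]$ and $s_v^2=\operatorname{Var}\mathbb E[G\mid v_1]$ are positive. If $N,T\to\infty$ and $\log N=o(T)$, then with fractional weights

$$\frac{\hat\tau-\mathbb EG}{\sqrt{s_u^2/N+s_v^2/T}}\Longrightarrow\mathcal N(0,1).$$

The empirical variances of $(\sum_ac_a\hat\mu_{(i,a)})_{i}$ and $(N^{-1}\sum_kc_k\omega_{k,t}X_{k,t})_{t}$ are consistent for $s_u^2$ and $s_v^2$.

### 3.3 The price of an unknown policy

**Theorem 3.3 (Minimax rate and exact threshold).** Let $\mathcal A=\{0,1\}$, fix $p\in(0,1/2)$, and take $c_{(i,1)}=1$, $c_{(i,0)}=-1$. Estimates $\tilde\tau$ may use $p$ and the observed data. Experiments range over all those satisfying Assumptions 1–3.

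(a) For all $N\ge1$ and $T\ge2$,

$$\frac1{C_p}\Big(\frac1{NT}+\frac1{T^2}\Big)\le\inf_{\tilde\tau}\ \sup\ \mathbb E(\tilde\tau-\tau)^2\le C_p\Big(\frac1{NT}+\frac1{T^2}\Big).$$

(b) Let $T\to\infty$ and $N=N_T$. Some estimate satisfies (5) along every sequence of experiments with $\liminf s_Y>0$ if and only if $N=o(T)$.

Thus recording the assignment probabilities can improve the minimax rate only when $N/T\to\infty$. The lower bound also holds with i.i.d. unit factors and a policy that uses only each unit's own observed history. The upper bounds here remove the logarithm in Thms. 3.1 and 3.2, using a thinning rule that we do not know how to compute efficiently.

### 3.4 Proof sketch

The main error term is $\sum_t\xi_t^\top x_t$, where $x_t=c\circ(X_t-\mu)$. Because the weights are sequential, this is a martingale. With $\Sigma=\operatorname{Cov}(x_t)$, its predictable variance is

$$\sum_t\xi_t^\top\Sigma\,\xi_t=\sum_t\langle\Sigma,D_t\rangle+\langle\Sigma,S_T\rangle.\tag{6}$$

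The first term on the right involves no covariance between different units. The second is at most $\operatorname{tr}(\Sigma)\|S_T\|$ in absolute value, and boundedness alone gives $\operatorname{tr}\Sigma\le4N$. This trace bound replaces the structural assumptions on $f^{(a)}$. It remains to keep $S_T$ small.

**Lemma 3.4 (Sequential spectral balance).** Under Assumption 1, both versions of the weights satisfy

$$\mathbb E\,e^{\eta_1\|S_T\|}\le e^{2L}\qquad\text{and}\qquad\mathbb E\,e^{\eta_2\|r_T\|_\infty}\le e^{2L}.$$

Rule (2) makes $(\pi w-1)g_k(w)\le0$ for every $\pi\ge p$. It therefore controls the drift of a potential without knowledge of $\pi$.

For the lower bound, we hide a single time point whose outcomes align with that time's assignment probabilities. On the treated units, it looks exactly like a common shift.

## 4 Extension to the unit×time level and dependent time factors

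Fix a treatment $a$ and write $\theta_s=(\theta^{(a)}_{j,s})_{j\in[N]}$. We weaken Assumption 3 as follows.

**Assumption 4 (Comparable second moments).** For a deterministic matrix $K\succeq0$ and a known $\Lambda\ge1$, all $s$ satisfy

$$\Lambda^{-1}K\preceq\mathbb E[\theta_s\theta_s^\top\mid\mathcal F_{s-1}]\preceq\Lambda K.$$

This holds for every $f^{(a)}$ if the conditional law of $v_s$ has density in $[\Lambda^{-1},\Lambda]$ with respect to a fixed law. The combination of pooled policies and dependent time factors is left open in [11, App. G.3].

Fix a unit $i$, a time $t\ge3$ and $\delta\in(0,1)$. Put

$$n=\lfloor(t-1)/2\rfloor,\qquad\ell=\log(4mt/\delta),\qquad\lambda=C_0\,\ell\,(1+N/n),$$

where $C_0\ge1$ is a large enough constant depending on $(p,\Lambda)$. Compute either version of the weights with horizon $2n$, and set $Z_{j,s}=\omega_{(j,a),s}Y_{j,s}$. Let $z_s$ be $Z_s$ with entry $i$ replaced by zero, and let $\mathcal B=\{\beta\in\mathbb R^N:\beta_i=0\}$.

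The estimate is a form of principal component regression, as used for synthetic controls in [3].

1. Put $\hat K=n^{-1}\sum_{s\le n}z_sz_s^\top$. Let $\hat{\mathcal B}\subseteq\mathcal B$ be spanned by its eigenvectors with eigenvalue above $14\Lambda\lambda$.
2. Let $\hat\beta$ minimize $\sum_{n<s\le2n}\chi_{(i,a),s}(Y_{i,s}-\beta^\top z_s)^2+n\lambda\|\beta\|^2$ over $\hat{\mathcal B}$.
3. Let $\tilde\beta$ minimize $\|\beta-\hat\beta\|^2_{\hat K+\lambda I}$ over $\beta\in\mathcal B$ supported on $\{j:A_{j,t}=a\}$. Output $\hat\theta^{(a)}_{i,t}=\sum_j\tilde\beta_jY_{j,t}$.

Define $\mathcal Q(\beta)=\|e_i-\beta\|_K^2+\lambda\|\beta\|^2$, where $e_i$ is the $i$th basis vector. Let $\operatorname{rk}_\lambda$ be the number of eigenvalues of $K$ above $\lambda$.

**Theorem 4.1 (Oracle inequality for $\hat\theta^{(a)}_{i,t}$).** Under Assumptions 1, 2 and 4, with probability at least $1-\delta$,

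$$\mathbb E\big[(\hat\theta^{(a)}_{i,t}-\theta^{(a)}_{i,t})^2\mid\mathcal F_{t-1}\big]\le C_{p,\Lambda}\Big\{\min_{\beta\in\mathcal B}\mathcal Q(\beta)+\frac{(1+\operatorname{rk}_\lambda)\,\ell}t\Big\}.$$

The minimum is a bias–variance tradeoff over all linear combinations of other units. Averages over true nearest neighbors are among the competitors.

**Corollary 2.** Fix $p$ and $d$, and let the $u_j\in\mathbb R^d$ be i.i.d. With probability tending to one over the unit factors as $N\to\infty$, the bound in Thm. 4.1 has the following orders.

(a) It is $\tilde O(1/N+1/t)$ if $f^{(a)}(u,v)=u^\top v$, the factors are bounded, $\mathbb Eu_1u_1^\top$ is nonsingular, and the eigenvalues of $\mathbb E[v_sv_s^\top\mid\mathcal F_{s-1}]$ are bounded away from zero.

(b) It is $\tilde O(\min(N,t)^{-2/(d+2)})$ if $f^{(a)}$ is uniformly Lipschitz in $u$, the $u_j\in[0,1]^d$ have a density bounded below, and the time factors are i.i.d. on an arbitrary space.

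Part (a) covers the autoregressive time factors simulated in [11]. For $t\ge N$, part (b) is the usual Lipschitz regression rate with *observed* unit factors, up to logarithms.

## 5 Conclusion

In a long sequential experiment, the realized assignments can stand in for the assignment probabilities, whatever the latent structure of the outcomes. For fixed $p$, they do so without loss of rate exactly when $N=O(T)$.

Some questions remain. We have not determined the sharp dependence on a vanishing $p$. The oracle of Thm. 3.1 adjusts only for unit means, so further regression adjustment could lower the variance. Thm. 4.1 averages over time $t$'s randomness, learns from earlier times only, and gives no interval. The guarantees of [11], by contrast, are conditional on $v_t$ and also cover early times. Finally, we do not treat delayed effects.

## Appendix A. Proof of Lem. 3.4: Sequential spectral balance

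**Step (i): A one-step inequality.** Let $S,\Delta$ be symmetric with $-\nu_lI\preceq\Delta\preceq B_lI$, and drop the subscript $l$. For $x\in[-\nu,B]$, we have $|\eta x|\le1$ and $x^2\le(B-\nu)x+\nu B$. Since $\eta^2\nu B\le L/T$,

$$e^{\pm\eta x}\le1\pm\eta x+\eta^2x^2\le1+L/T+\{\pm\eta+\eta^2(B-\nu)\}x.$$

Apply this to $\Delta$ in the Golden–Thompson inequality $\operatorname{tr}e^{\pm\eta(S+\Delta)}\le\operatorname{tr}(e^{\pm\eta S}e^{\pm\eta\Delta})$. Averaging over the two signs gives

$$\operatorname{tr}\cosh(\eta(S+\Delta))\le(1+L/T)\operatorname{tr}\cosh(\eta S)+\langle h(S),\Delta\rangle.\tag{7}$$

**Step (ii): Bounding the increments.** Let $\Delta_t=\xi_t\xi_t^\top-D_t$. By (3), $2/p-1/p^2\le d_{k,t}\le2/p$. Since $|\mathcal A|\le1/p$, this gives $-p^{-2}I\preceq D_t\preceq(2/p)I$. Also

$$\|\xi_t\|^2\le N\{(1/p-1)^2+|\mathcal A|-1\}\le N/p^2.$$

Thus $-\nu_1I\preceq\Delta_t\preceq B_1I$. Clearly $-\nu_2\le\xi_{k,t}\le B_2$. Define

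$$\Phi_t=\operatorname{tr}\cosh(\eta_1S_t)+\sum_k\cosh(\eta_2r_{k,t}).$$

The matrix and scalar cases of (7) yield

$$\Phi_t\le(1+L/T)\Phi_{t-1}+\langle Q,\Delta_t\rangle+\sum_kh_2(r_{k,t-1})\,\xi_{k,t}.\tag{8}$$

**Step (iii): The drift.** Suppress $t$. If $k,k'$ belong to different units, then $\Delta_{k,k'}=\xi_k\xi_{k'}$. If they belong to the same unit, then $\omega_k\omega_{k'}=0$ unless $k=k'$, so

$$\Delta_{k,k'}=-\xi_k-\xi_{k'}+\mathbf 1(k=k')\,\psi(w_k)\,\xi_k.$$

The last two terms of (8) therefore sum to $\sum_k\xi_kg_k(w_k)$.

For $k=(i,a)$, both $w_k$ and $g_k$ are determined by $\mathcal F_{t-1}$ and $(A_{j,t})_{j<i}$. Given these, the $k$th summand has mean $(\pi_kw_k-1)g_k(w_k)$. This is nonpositive in each case of (2). Hence

$$\mathbb E\Phi_T\le(1+L/T)^T\,2m\le e^{2L}/2.$$

Both exponentials in the lemma are at most $2\Phi_T$. ∎

## Appendix B. Proofs of Thms. 3.1 and 3.2 and Cor. 1

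### B.1 Error decomposition

From (4),

$$NT(\hat\tau-\tau)=M-R,\qquad M=\sum_t\xi_t^\top x_t,\qquad R=\sum_kc_k\,r_{k,T}\,(\hat\mu_k-\mu_k).\tag{9}$$

Let $\mathcal G_t=\sigma(\mathcal F_{t-1},A_{1,t},\dots,A_{N,t})$. The vector $\xi_t$ is $\mathcal G_t$-measurable, and $x_t$ is centered and independent of $\mathcal G_t$. So $M$ is a sum of martingale differences with predictable variance (6).

To control $\hat\mu_k$, put $n_k=\sum_t\chi_{k,t}$. Applying Hoeffding's lemma at each time gives, for every real $y$,

$$\mathbb E\exp\{y\,n_k(\hat\mu_k-\mu_k)-y^2n_k/2\}\le1.$$

The count $n_k$ stochastically dominates a Binomial$(T,p)$ variable. So for $y>0$,

$$\mathbb P(|\hat\mu_k-\mu_k|\ge y)\le2e^{-y^2Tp/4}+e^{-Tp/8}.$$

Since $|\hat\mu_k-\mu_k|\le2$, integration gives

$$\|\hat\mu_k-\mu_k\|_{L^4}\le C/\sqrt{Tp}.\tag{10}$$

The same argument for squared outcomes gives $\mathbb E|\hat\sigma^2-\sigma^2|\le C/\sqrt{Tp}$.

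Now $L/\eta_1=(2T/p)\max(\gamma,\gamma^2)$, and $L/\eta_2=\sqrt{TL/p}$ when $Tp\ge L$. By Lem. 3.4, $\|r_T\|_\infty$ has $L^4$ norm at most $C\sqrt{TL/p}$. Using Jensen's inequality for $S_T$, and Cauchy–Schwarz with (10) for $R$, we get

$$\mathbb E\|S_T\|\le\frac{4T}p(\gamma+\gamma^2),\qquad\|R\|_{L^2}\le\frac{CN\sqrt L}p=C\gamma\sqrt{\frac{NT}p}.\tag{11}$$

### B.2 Proof of Thm. 3.1

Given $\mathcal F_{t-1}$, the vector $(\chi_{k,t}/\pi_{k,t}-1)_k$ is centered. Its covariance $\Gamma_t$ is block diagonal, with blocks $\operatorname{diag}(1/\pi_{(i,a),t})_a-\mathbf 1\mathbf 1^\top$. Since $\Gamma_t\preceq I/p$,

$$(NT)^2\,\mathbb E(\hat\tau^{\rm or}-\tau)^2=\sum_t\mathbb E\langle\Sigma,\Gamma_t\rangle\le4NT/p.$$

The number $w_{k,t}$ is chosen before $A_{i,t}$ is read. So (3) gives

$$\mathbb Ed_{k,t}=\mathbb E[2w_{k,t}-\pi_{k,t}w_{k,t}^2]\le\mathbb E[1/\pi_{k,t}].$$

Thus $\mathbb ED_t\preceq\mathbb E\Gamma_t$. By (6) and (11),

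$$\mathbb EM^2\le\sum_t\mathbb E\langle\Sigma,\Gamma_t\rangle+16(\gamma+\gamma^2)NT/p.$$

In particular, $\|M\|_{L^2}\le C(1+\gamma)\sqrt{NT/p}$. Expanding $\mathbb E(M-R)^2$ and using (11) proves the theorem. ∎

### B.3 Proof of Thm. 3.2

By (3), $\sum_t\langle\Sigma,D_t\rangle=(NT/p)s_Y^2$ deterministically. By (6) and (11), the predictable variance of $M$ is $(NT/p)(s_Y^2+o_P(1))$. Each increment is at most $4N/p=o(\sqrt{NT/p})$ in absolute value.

A martingale array with deterministically $o(1)$ increments and predictable variance $1+o_P(1)$ converges to $\mathcal N(0,1)$ [14, Cor. 3.1]. Since $R=o_P(\sqrt{NT/p})$, claim (5) follows.

For $\bar\theta$, add $c^\top\varepsilon_t$, which is at most $4N$ in absolute value, to each increment. The predictable variance changes by

$$T\operatorname{Var}(c^\top\varepsilon_1)+2\,r_T^\top\operatorname{Cov}(x_1,c^\top\varepsilon_1).$$

By Assumption 2, the first term equals $(NT/p)(s_\theta^2-s_Y^2)$. The $k$th entry of the covariance vector is at most $2|c_k|$ in absolute value. So the second term is at most $8N\|r_T\|_\infty=o_P(NT/p)$ in absolute value, and the same limit theorem applies.

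Finally, $Tp\to\infty$, so $\hat\sigma/\sigma\to1$ in probability. ∎

### B.4 Proof of Cor. 1

Thm. 3.1 and Assumption 2 give $\mathbb E(\hat\tau-\bar\theta)^2\le C_p\{1/(NT)+L/T^2\}=o(1/N+1/T)$. By Hoeffding's decomposition, $\bar\theta-\mathbb EG$ is a sum of two independent centered i.i.d. averages, with variances $s_u^2/N$ and $s_v^2/T$, and a remainder of variance $O(1/(NT))$. The limit law follows.

Consistency for $s_u^2$ follows from (10) and the law of large numbers. For $s_v^2$, the trace bound and (11) give

$$\frac1T\sum_t\mathbb E\Big(\frac{\xi_t^\top(c\circ X_t)}N\Big)^2\le\frac4{NT}\,\mathbb E\Big\|\sum_t\xi_t\xi_t^\top\Big\|\le C_p\Big(\frac1N+\frac LT\Big)\to0.$$

So we may replace the weighted time-$t$ average by $c^\top X_t/N$. The latter is within mean square $O(1/N)$ of its conditional mean given $v_t$ alone. These conditional means are i.i.d. with variance $s_v^2$. ∎

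## Appendix C. Proof of Thm. 3.3: Minimax rate and exact threshold

### C.1 Upper bounds

We use the method of conditional expectations [4]. Generate i.i.d. vectors $\xi_t^*=\omega_t^*-\mathbf 1$ as follows. Each unit independently gives weight $1/p$ to treatment $0$, to treatment $1$, or to neither, with probabilities $p,p,1-2p$. The covariance $\Gamma$ of $\xi^*_t$ equals the matrix $D_t$ of the thinning version. Define

$$F(\xi_1,\dots,\xi_T)=\frac{\|\sum_t(\xi_t\xi_t^\top-\Gamma)\|}{\sqrt{NT}+N}+\frac{\|\sum_t\xi_t\|^4}{(NT)^2}.$$

Every unit-norm projection of $\xi_t^*$ is $(1/p)$-sub-Gaussian. For such i.i.d. centered vectors, [20, Thm. 6.5] gives

$$\mathbb E\Big\|\sum_t(\xi^*_t\xi_t^{*\top}-\Gamma)\Big\|\le Cp^{-2}(\sqrt{mT}+m).$$

Also $\mathbb E\|\sum_t\xi^*_t\|^4\le m\sum_k\mathbb E(\sum_t\xi^*_{k,t})^4\le C_p(NT)^2$. Hence $\mathbb EF(\xi_1^*,\dots,\xi_T^*)\le C_p$.

Let $F_t(\xi_1,\dots,\xi_t)$ be the average of $F(\xi_1,\dots,\xi_t,\xi^*_{t+1},\dots,\xi^*_T)$ over the starred vectors. At time $t$, retain with weight $1/p$ the subset of observations that minimizes $F_t$. This rule does not use the policy.

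For comparison, suppose we retained each unit $i$ independently with probability $p/\pi_{(i,A_{i,t}),t}$. Given $\mathcal F_{t-1}$, this would produce a copy of $\xi_t^*$. The minimizer does at least as well, so $\mathbb EF_t\le\mathbb EF_{t-1}$. Taking $D_t=\Gamma$, we conclude that

$$\mathbb E\|S_T\|\le C_p(\sqrt{NT}+N),\qquad\mathbb E\|r_T\|^4\le C_p(NT)^2.$$

Use these weights in (4). They are $\mathcal G_t$-measurable, so (6) and (9) hold. This gives $\mathbb EM^2\le C_p(NT+N^2)$. Cauchy–Schwarz and (10) give $\|R\|_{L^2}\le C_pN$. The upper bound in (a) follows.

If $N=o(T)$, then $\|S_T\|=o_P(T)$ and $R=o_P(\sqrt{NT})$. The argument of App. B.3 then proves (5).

### C.2 Lower bounds

Put $\zeta=1-2p$. Fix $\kappa\in(0,1/4]$, and suppose $N\ge32/\zeta^2$.

**Step (i): A random experiment.** Let $J=N^2$. Draw independent signs $H(u,s)$ for $u\in[J]$ and $s\in[T]$, with mean $\zeta$ if $s=1$ and mean zero otherwise. Put $H(u,0)=0$.

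The $u_i$ are i.i.d. uniform on $[J]$. The $v_t$ are i.i.d., equal to each $s\in[T]$ with probability $\kappa/T$ and to $0$ otherwise. There is no noise, and

$$f^{(a)}(u,v)=\frac a2H(u,v)+\frac u{4J}.$$

At time 1 the policy uses fair coins. It then reads $u_i$ from $Y_{i,1}$ modulo $1/2$. At each time $t\ge2$, it treats unit $i$ with probability $(1+\zeta H(u_i,t))/2\in\{p,1-p\}$.

Every table $H$ and choice of unit factors gives an admissible experiment. In each one, $\operatorname{Var}H(u_i,v_1)\in[\kappa-\kappa^2,\kappa]$, so

$$3\kappa/32\le s_Y^2\le\kappa/4.\tag{12}$$

**Step (ii): One ambiguous time point.** For $t\ge2$, let

$$E_t=\big\{v_t\in\{1,t\}\text{ and }v_s\notin\{1,t,s\}\text{ for all }s\ne t\big\}.$$

These events are disjoint, and $\mathbb P(E_t)\ge(2\kappa/T)(1-3\kappa)$. Their union has probability at least $\kappa/4$. Independently, the $u_i$ are distinct with probability at least $1/2$.

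Condition on distinct $u_i$ and on $E_t$. Condition also on all time factors and assignments at times other than $t$, and on all columns of $H$ other than $1$ and $t$. This fixes every potential outcome at times other than $t$. It leaves $v_t$ uniform on $\{1,t\}$, and does not change the law of the two remaining columns.

Let $H_i=H(u_i,v_t)$. Given $v_t$, the pairs $(A_{i,t},H_i)$ are i.i.d., and $A_{i,t}$ is a fair coin. Moreover,

$$\mathbb E[H_i\mid A_{i,t}=1,v_t]=\zeta,\qquad\mathbb E[H_i\mid A_{i,t}=0,v_t]=\begin{cases}\zeta,&v_t=1,\\-\zeta,&v_t=t.\end{cases}$$

Now swap the two values of $v_t$ and negate every $H_i$ with $A_{i,t}=0$. This preserves the joint law of $v_t$ and the pairs, and leaves the observed data unchanged. It negates $U=\sum_i(1-A_{i,t})H_i$. So $U$ is conditionally symmetric given the data, while $\tau$ equals a known quantity plus $U/(2NT)$.

Since $\mathbb E[U\mid v_t]=\pm\zeta N/2$, Hoeffding's inequality gives

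$$\mathbb P(|U|\ge\zeta N/4)\ge1-e^{-\zeta^2N/32}\ge1/2.$$

By symmetry, any estimate errs by at least $\zeta/(8T)$ with conditional probability at least $1/4$. Remove the conditioning. For every $\tilde\tau$, some table and some choice of unit factors then satisfy

$$\mathbb P\big(|\tilde\tau-\tau|\ge\zeta/(8T)\big)\ge\kappa/32.\tag{13}$$

Fixing only the table gives the same bound with i.i.d. unit factors.

**Step (iii): Part (a).** With $\kappa=1/4$, (13) gives a lower bound of order $T^{-2}$.

Next take $f^{(a)}=0$, independent fair signs as noise, and fair coins as the policy. The $NT$ unobserved outcomes are independent of the data, so every estimate has squared error at least $1/(NT)$. This holds for all $N$. When $N<32/\zeta^2$, it also dominates $T^{-2}$ up to a constant.

**Step (iv): Part (b).** Suppose $N\ge bT$ along a subsequence, for some $b>0$. By (12) and (13), there are experiments with $\liminf s_Y>0$ in which

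$$\mathbb P\Big(\frac{\sqrt{NTp}\,|\tilde\tau-\tau|}{s_Y}\ge\frac\zeta4\sqrt{\frac{bp}\kappa}\Big)\ge\frac\kappa{32}$$

for all large $T$ in the subsequence. If (5) held, we would have $\kappa/32\le2\exp\{-\zeta^2bp/(32\kappa)\}$. This is false for small $\kappa$. ∎

## Appendix D. Proofs of Thm. 4.1 and Cor. 2

In the proof of the theorem, $\lesssim$ hides constants depending on $(p,\Lambda)$. We use two known inequalities.

*Matrix Chernoff.* Let $G_s$ be adapted $N\times N$ matrices with $0\preceq G_s\preceq BI$, and let $\bar G_s$ be their conditional means given the past. Each side of

$$\tfrac12\sum_s\bar G_s-B\ell I\preceq\sum_sG_s\preceq2\sum_s\bar G_s+B\ell I\tag{14}$$

fails with probability at most $Ne^{-\ell}$. This is Markov's inequality for the supermartingales $\operatorname{tr}\exp\sum_s\{\pm G_s-(e^{\pm1}-1)\bar G_s\}/B$; see [18, Sec. 2].

*Self-normalized bound* [2, Thm. 1]. Let $\phi_s$ be predictable vectors, and let $\epsilon_s$ be conditionally centered and $1$-sub-Gaussian. Put $V=V_0+\sum_s\phi_s\phi_s^\top$ with $V_0\succ0$. With probability at least $1-e^{-\ell}$,

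$$\Big\|\sum_s\epsilon_s\phi_s\Big\|^2_{V^{-1}}\le\log\frac{\det V}{\det V_0}+2\ell.\tag{15}$$

We will intersect six events in $\mathcal F_{2n}$. Each fails with probability at most $Ne^{-\ell}\le\delta/6$.

### D.1 Proof of Thm. 4.1

**Step (i): The weighted outcomes are close to the means.** Restrict $\xi_s,\omega_s,\varepsilon_s$ to treatment $a$. By Lem. 3.4, $\|S_{2n}\|\le3\ell/\eta_1$ outside probability $e^{-\ell}$. Since $D_s\preceq(2/p)I$, it follows that $\|\sum_{s\le2n}\xi_s\xi_s^\top\|\lesssim\ell(N+n)$.

We have $Z_s-\theta_s=\xi_s\circ\theta_s+\omega_s\circ\varepsilon_s$. The matrix $G_s=(Z_s-\theta_s)(Z_s-\theta_s)^\top$ has norm at most $4N/p^2$. The Schur product theorem and $K_{jj}\le\Lambda$ give

$$\sum_{s\le2n}\mathbb E[G_s\mid\mathcal G_s]\preceq\Lambda\Big(\sum_s\xi_s\xi_s^\top\Big)\circ K+\frac{2n}{p^2}I\preceq\Big(\Lambda^2\Big\|\sum_s\xi_s\xi_s^\top\Big\|+\frac{2n}{p^2}\Big)I.$$

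By (14), for $C_0$ large enough and all $x\in\mathbb R^N$,

$$\sum_{s\le2n}\big(x^\top(Z_s-\theta_s)\big)^2\le n\lambda\|x\|^2.\tag{16}$$

**Step (ii): Empirical and population norms.** Put $|x|_*^2=x_i^2+N\sum_{j\ne i}x_j^2$ and $\chi_s=\chi_{(i,a),s}$. Dividing all entries of $\theta_s$ except the $i$th by $\sqrt N$ gives a vector of squared norm at most $2$. Three applications of (14) therefore give, for all $x$,

$$\begin{aligned}\sum_{s\le2n}(x^\top\theta_s)^2&\le4n\Lambda\|x\|_K^2+2\ell|x|_*^2,\\ \sum_{s\le n}(x^\top\theta_s)^2&\ge\frac n{2\Lambda}\|x\|_K^2-2\ell|x|_*^2,\\ \sum_{n<s\le2n}\chi_s(x^\top\theta_s)^2&\ge\frac{np}{2\Lambda}\|x\|_K^2-2\ell|x|_*^2.\end{aligned}\tag{17}$$

Since $\ell N\le n\lambda$, (16) and (17) imply that every $\beta\in\mathcal B$ satisfies

$$\|\beta\|^2_{\hat K}\le8\Lambda\|\beta\|_K^2+6\lambda\|\beta\|^2,\qquad\|\beta\|_K^2\le4\Lambda\|\beta\|^2_{\hat K}+8\Lambda\lambda\|\beta\|^2.\tag{18}$$

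By the first inequality, $\|\beta\|_K^2>\lambda\|\beta\|^2$ for nonzero $\beta\in\hat{\mathcal B}$. Hence $\dim\hat{\mathcal B}\le\operatorname{rk}_\lambda$.

Let $\beta^*$ minimize $\mathcal Q$ over $\mathcal B$, and let $\bar\beta$ be its orthogonal projection on $\hat{\mathcal B}$. The second inequality gives $\|\beta^*-\bar\beta\|_K^2\lesssim\lambda\|\beta^*\|^2$. Hence $\mathcal Q(\bar\beta)\lesssim\mathcal Q(\beta^*)$.

**Step (iii): The regression.** Define

$$\mathcal L(\beta)=\sum_{n<s\le2n}\chi_s(\theta_{i,s}-\beta^\top z_s)^2+n\lambda\|\beta\|^2.$$

Use (16) with $x=\beta$ and (17) with $x=e_i-\beta$. For all $\beta\in\mathcal B$, this gives

$$\mathcal L(\beta)\lesssim n\mathcal Q(\beta)+\ell,\qquad n\mathcal Q(\beta)\lesssim\mathcal L(\beta)+\ell.\tag{19}$$

For $n<s\le2n$, let $\phi_s$ be the coordinates of the projection of $\chi_sz_s$ in an orthonormal basis of $\hat{\mathcal B}$. Take $V_0=n\lambda I$. The normal equations give

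$$\mathcal L(\hat\beta)=\min_{\beta\in\hat{\mathcal B}}\mathcal L(\beta)+\Big\|\sum_s\varepsilon_{i,s}\phi_s\Big\|^2_{V^{-1}}.$$

The vector $\phi_s$ is determined by $\mathcal G_s$, $v_s$ and the noise of the other units. Given these, $\varepsilon_{i,s}$ is centered and lies in an interval of length $2$. So (15) applies conditionally on $\mathcal F_n$. It bounds the last term by $\operatorname{rk}_\lambda\log(1+N/p^2)+2\ell$. Comparing with $\bar\beta$ and using (19),

$$\mathcal Q(\hat\beta)\lesssim\mathcal Q(\beta^*)+(1+\operatorname{rk}_\lambda)\,\ell/n.\tag{20}$$

**Step (iv): Passing to the units observed at time $t$.** The vector with entries $\hat\beta_j\chi_{(j,a),t}/\pi_{(j,a),t}$ is feasible for the problem defining $\tilde\beta$. Given $\mathcal F_{t-1}$, its entries are independent with means $\hat\beta_j$. Since $\hat K_{jj}\le p^{-2}$ and $\lambda\ge1$,

$$\mathbb E\big[\|\tilde\beta-\hat\beta\|^2_{\hat K+\lambda I}\mid\mathcal F_{t-1}\big]\le\frac1p\sum_j\hat\beta_j^2(\hat K_{jj}+\lambda)\lesssim\lambda\|\hat\beta\|^2.$$

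With (18), this gives $\mathbb E[\mathcal Q(\tilde\beta)\mid\mathcal F_{t-1}]\lesssim\mathcal Q(\hat\beta)$. Finally, $\tilde\beta$ is $\mathcal G_t$-measurable, so

$$\mathbb E\big[(\hat\theta^{(a)}_{i,t}-\theta^{(a)}_{i,t})^2\mid\mathcal G_t\big]\le\Lambda\|e_i-\tilde\beta\|_K^2+\|\tilde\beta\|^2\le\Lambda\,\mathcal Q(\tilde\beta).$$

Together with (20) and $n\ge t/4$, this proves the theorem. ∎

### D.2 Proof of Cor. 2

Note that $\ell/t\le\lambda/N=\tilde O(1/N+1/t)$.

(a) Take $K_{jj'}=u_j^\top u_{j'}$, so that $\operatorname{rk}_\lambda\le d$. Put $W=\sum_{j\ne i}u_ju_j^\top$ and $\beta_j=u_j^\top W^{-1}u_i$ for $j\neq i$. Then $\mathcal Q(\beta)=\lambda u_i^\top W^{-1}u_i$, which is $O(\lambda/N)$ with probability tending to one.

(b) Take $K=\mathbb E\theta_1\theta_1^\top$. If $\lambda\ge N$, then $\operatorname{rk}_\lambda=0$ and $\mathcal Q(0)\le1$, which suffices. Otherwise let $\rho=(\lambda/N)^{1/(d+2)}$. With probability tending to one, at least a constant multiple of $N\rho^d$ units lie within distance $\rho$ of $u_i$. Averaging them gives $\mathcal Q(\beta)=O(\rho^2+\lambda/(N\rho^d))=O(\rho^2)$.

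Let $\Pi$ project onto the vectors that are constant over the units in each cell of a grid of side $\rho$. It has rank $O(\rho^{-d})$, and $\operatorname{tr}\{(I-\Pi)K(I-\Pi)\}=O(N\rho^2)$. Eigenvalue interlacing gives $\operatorname{rk}_\lambda=O(\rho^{-d}+N\rho^2/\lambda)=O(\rho^{-d})$. The second term of Thm. 4.1 is therefore also $O(\rho^2)$. ∎

## References

[1] Abadie, A., Agarwal, A., Dwivedi, R. and Shah, A. (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

[2] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

[3] Agarwal, A., Shah, D. and Shen, D. (2020). Synthetic interventions. arXiv:2006.07691.

[4] Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th ed. Wiley.

[5] Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

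[6] Armstrong, T., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

[7] Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

[8] Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: A finite population perspective. *Quantitative Economics* 12, 1171–1196.

[9] Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

[10] Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

[11] Dwivedi, R., Tian, K., Tomkins, S., Klasnja, P., Murphy, S. and Shah, D. (2022). Counterfactual inference in sequential experiments. arXiv:2202.06891.

[12] Dwivedi, R. et al. (2022). Doubly robust nearest neighbors in factor models. arXiv:2211.14297.

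[13] Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

[14] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[15] Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA* 119.

[16] Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

[17] Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

[18] Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16, 262–270.

[19] Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

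[20] Wainwright, M. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

[21] Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. arXiv:2106.05850.

[22] Zhang, K., Janson, L. and Murphy, S. (2022). Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.

[23] Zouzias, A. (2012). A matrix hyperbolic cosine algorithm and applications. *ICALP*.
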